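\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\Sgn}{\operatorname{Sgn}}

\begin{document}

\title{The Minimax Tracking Error of Time-Varying Distributed Optimization with Noisy Relative Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several algorithms for time-varying distributed optimization (TVDO) track the moving minimizer exactly, although the agents only sense their relative positions or the signs of these. This paper determines what can be achieved when the sensors have bounded errors. Consider all algorithms, of any structure, whose steady-state error is bounded under noise of size $\beps$. We prove that the smallest worst-case steady-state error under noise of size $\eps\le\beps$ is $(\eps+\beps)/2+\Theta(Dv\eps/U)$. Here $D\ge3$ is the network diameter, $v$ is the drift rate of the costs, and the speed limit $U$ of the agents is at least an absolute constant times $v$. The hidden constants depend only on the dimension and the condition number. With perfect sensors the minimax error is exactly $\beps/2$ on every graph. Thus an exact algorithm tolerates no noise: arbitrarily small errors can steer the whole network along any slow path. Binary sensors attain the same leading term, and the full bound when $\eps=\beps$. Finally, the error floor disappears if and only if the links whose ends can share a sensor reading connect the network.
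\end{abstract}
\begin{IEEEkeywords}
Time-varying distributed optimization, binary sensing, measurement noise, minimax tracking error.
\end{IEEEkeywords}

\section{Introduction}

In time-varying distributed optimization (TVDO), a network of agents follows the minimizer of a sum of private costs that change with time \cite{Simonetto2020}. Distributed average tracking (DAT) is the simplest case \cite{Kia2019}. Discontinuous couplings can remove the tracking error completely, both in DAT \cite{Chen2012,Aldana2021} and in TVDO \cite{Rahili2017}. Shi, Wen and Yu \cite{Shi2022} obtained a particularly economical result of this kind. Extending the zero-gradient-sum method \cite{Lu2012}, they track the minimizer in finite time, with nonidentical Hessians, while each agent observes only the signs of its neighbors' relative positions. Sign information has also been used for static problems \cite{Zhang2017,Doost2026}.

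Such algorithms are attractive because coarse sensors can replace communication. Their behavior under sensor errors is therefore a central question. In \cite{Shi2022} it is observed that small noise may be harmless as long as it leaves the signs unchanged, and a noisy simulation is reported. However, exact tracking drives the relative positions to zero, where the noise alone decides the signs.

The effect of noise is well understood for particular protocols. Additive noise makes linear averaging drift \cite{Xiao2007}, bounded errors can prevent consensus \cite{Garulli2008}, and local linear feedback has dimension-dependent limits \cite{Bamieh2012}. Optimal algorithms are known for alignment without a prescribed target \cite{Korman2021} and for static averaging over Gaussian communication links \cite{Noorshams2013}. Elsewhere in sliding-mode control, exactness is compatible with robustness. This is so for differentiation \cite{Levant1998}, where the optimal accuracy is known \cite{Seeber2023}, and for the distributed estimation of a leader \cite{Aldana2025}. To our knowledge, the best accuracy of TVDO by noisy relative sensing has not been determined, even for DAT with two agents.

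We study this question over all algorithms, allowing unlimited memory, synchronized clocks and full knowledge of the graph. The results are as follows.
\begin{enumerate}
\item Among algorithms that tolerate noise $\beps$, the minimax error under noise $\eps\le\beps$ is $(\eps+\beps)/2+\Theta(Dv\eps/U)$ (Theorem \ref{thm-main}). The leading term is exact and does not depend on the graph or the costs. One algorithm attains the upper bound for all $\eps$, up to an arbitrarily small amount.
\item An explicit algorithm with binary sensors attains the same leading term, and the same second term when $\eps=\beps$. It samples gradients only, and needs neither Hessians nor time derivatives.
\item Every exact algorithm can be steered along an arbitrary slow path by arbitrarily small, vanishing noise on a single cut, while the true costs stay constant (Theorem \ref{thm-hijack}).
\item Exactness and robustness are compatible if and only if the links with communication connect the network. Sharing one sign per coordinate on these links is enough, and the algorithm of \cite{Shi2022} is then robust under its original gain condition (Theorem \ref{thm-shared}).
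\end{enumerate}

Several tools come from other fields. We splice executions as in \cite{FLM1986}, hide a change from distant agents as in clock synchronization \cite{Fan2006}, and use the locking argument of inductive inference \cite{Blum1975}. Signalling by movement is known in robotics \cite{Dieudonne2009}. Delta modulation and retransmission after a detected error are classical.

Section \ref{sec-pre} sets up the model. Section \ref{sec-main} contains the theorems and algorithms, Section \ref{sec-ex} gives two examples, and Section \ref{sec-con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec-pre}
\subsection{Notation and Network Representation}
The Euclidean norm is $\|\cdot\|$ and the maximum norm is $|\cdot|_\infty$. The coordinate vectors of $\R^n$ are $u_1,\dots,u_n$, and $\mathbf 1$ is their sum. The map $\sg:\R^n\to\{\pm1\}^n$ is the coordinatewise sign with $\sg(0)=1$. The set-valued sign $\Sgn$ has $\Sgn(0)=[-1,1]$.

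The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $\mathcal V=\{1,\dots,N\}$ and $N\ge2$. Its neighbor sets are $\mathcal N_i$, its distance is $d(i,j)$, and its diameter is $D$.

\subsection{Time-Varying Costs}
The agents are to track
\begin{align}
x^*(t)=\arg\min_{x\in\R^n}\sum_{i=1}^N f_i(x,t).
\end{align}
We use the cost class of \cite{Shi2022}, with the bound on the time derivative written in Lipschitz form.
\begin{ass}\label{ass-f}
Each $f_i(\cdot,t)$ is twice continuously differentiable, $\mu I\preceq\nabla^2f_i\preceq LI$, and $\|\nabla f_i(x,t)-\nabla f_i(x,t')\|\le\kappa|t-t'|$, where $\mu,L,\kappa>0$ are given.
\end{ass}

Such costs are called \emph{admissible}. Put $v=\kappa/\mu$ and $Q=L/\mu$. By strong convexity, $x^*$ is $v$-Lipschitz. Integration along a segment gives
\begin{multline}\label{eq-var}
f_i(x,t')-f_i(x',t')\\ \le f_i(x,t)-f_i(x',t)+\kappa|t-t'|\,\|x-x'\|.
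\end{multline}
The \emph{DAT costs} are $f_i=\frac\mu2\|x\|^2-\mu c_i(t)^Tx$ with $v$-Lipschitz inputs $c_i$. For them, $x^*$ is the average of the $c_i$.

\subsection{Algorithms and Runs}
Agent $i$ controls its position $x_i\in\R^n$. It knows $x_i$, the time and its own cost up to the present, and it measures
\begin{align}\label{eq-y}
y_{ij}(t)=x_j(t)-x_i(t)+e_{ij}(t),\quad j\in\mathcal N_i .
\end{align}
We call $x_i+y_{ij}$ the \emph{apparent position} of $j$. The errors $e_{ij}$ and $e_{ji}$ belong to different sensors and are unrelated.

\begin{definition}
A \emph{history} of agent $i$ is a tuple $(f_i,(y_{ij})_{j\in\mathcal N_i},\xi_i,x_i)$ of functions of $t\in[0,T]$, where the internal state $\xi_i$ takes values in an arbitrary set. An \emph{algorithm} specifies for each $i$ a set $\mathcal B_i$ of possible histories, closed under restriction to initial subintervals. It has \emph{speed} $U$ if $x_i$ is $U$-Lipschitz in $|\cdot|_\infty$ in all these histories. It is \emph{binary} if it uses $y_{ij}$ only through $\sg(y_{ij})$.

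A \emph{finite run} consists of one history from each $\mathcal B_i$, on a common interval and with admissible costs. Its noise is defined by \eqref{eq-y}. It is an \emph{$\eps$-run} if $|e_{ij}(t)|_\infty\le\eps$ throughout. An $\eps$-run on $[0,\infty)$ is a tuple whose restrictions to all intervals $[0,T]$ are finite $\eps$-runs.
\end{definition}

The sets $\mathcal B_i$ may depend on the graph and on all constants, and may prescribe the initial states. Discontinuous dynamics are regularized agent by agent, since two separate sensors cannot coordinate their outputs. For $\eps=0$ only, we also allow the designer to keep a subfamily of the noise-free runs, closed under restriction, such as the Filippov solutions of the closed loop. Only these then count as $0$-runs. In this way the algorithm of \cite{Shi2022} is exact in our model.

All algorithms are required to have solutions, in the following sense.
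\begin{ass}\label{ass-sol}
(a) For all admissible initial costs there is a $0$-run on $[0,0]$. Every finite $0$-run extends to a $0$-run on $[0,\infty)$ under every admissible continuation of its costs.

(b) Take a finite run on $[0,T]$, an admissible continuation of its costs, and $S\subseteq\mathcal V$. For $i\in S$ and $j\in\mathcal N_i$, let $\Psi_{ij}(t,x)$ be continuous, $1$-Lipschitz in $x$, and independent of $x$ if $j\notin S$. Then the histories of the agents in $S$ can be extended to all $t>T$ with $x_i+y_{ij}=\Psi_{ij}(t,x_j)$.
\end{ass}

Sampled-data algorithms satisfy Assumption \ref{ass-sol}, and so do differential inclusions under the usual existence conditions without finite escape time.

\section{Problem statement and methodology}\label{sec-main}

\subsection{The Minimax Tracking Error}
The \emph{error} of a run at time $t$ is $\max_i|x_i(t)-x^*(t)|_\infty$. The worst-case steady-state error of an algorithm is
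\begin{align}
E(\eps)=\sup_{\eps\text{-runs}}\ \limsup_{t\to\infty}\ \max_i|x_i(t)-x^*(t)|_\infty .
\end{align}
The algorithm is \emph{exact} if $E(0)=0$, and it \emph{tolerates} noise $\beps$ if $E(\beps)<\infty$. No uniform convergence time is required. The problem is to minimize $E(\eps)$ among algorithms that tolerate noise $\beps$.

\begin{thm}\label{thm-main}
Let $\beps>0$ and $C=4800(nQ)^{3/2}$.

(a) Every algorithm of speed $U$ that tolerates noise $\beps$ satisfies, for all $\eps\in[0,\beps]$,
\begin{align}\label{eq-lower}
E(\eps)\ge\frac{\eps+\beps}{2}+\frac{\max\{D-2,0\}}{16}\,\frac{v\eps}{U}.
\end{align}
For $\eps=0$ this holds without a speed limit.

Suppose now that $U\ge896v$ and that the initial positions obey a known bound $|x_i(0)|_\infty\le R_0$.

(b) There is a binary algorithm of speed $U$ such that, for all $\eps\in[0,\beps]$,
\begin{align}\label{eq-binary}
E(\eps)\le\frac{\eps+\beps}{2}+CD\,\frac{v\beps}{U}.
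\end{align}

(c) For every $\eta>0$ there is an algorithm of speed $U$ such that, for all $\eps\in[0,\beps]$,
\begin{align}\label{eq-real}
E(\eps)\le\frac{\eps+\beps}{2}+CD\,\frac{v\eps}{U}+\eta .
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendices C, E and F.
\end{IEEEproof}

\begin{remark}
Let $E^*(\eps,\beps)$ be the infimum of $E(\eps)$ over algorithms of speed $U\ge896v$ that tolerate noise $\beps$. For $D\ge3$, parts (a) and (c) give
\begin{align*}
\frac1{48}\frac{Dv\eps}{U}\le E^*(\eps,\beps)-\frac{\eps+\beps}2\le C\frac{Dv\eps}{U}.
\end{align*}
On every graph, $E^*(0,\beps)=\beps/2$. This much error is the price of being prepared for noise, even when none occurs. The second term has a different cause: noise that does occur delays information by a time of order $\eps/U$ per hop. As $U\to\infty$, the minimax error tends to $(\eps+\beps)/2$ for both binary and real-valued sensors.
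\end{remark}

\subsection{Steering an Accurate Algorithm by Noise}
The lower bounds use only DAT costs. In this subsection, runs and $E$ refer to that subclass. This restriction can only decrease $E$.

A bound on a $\limsup$ seems to allow a large transient whenever the costs start to move. The next lemma removes this difficulty. Call an $\eps$-run on $[0,T]$ \emph{$\delta$-locked} if every finite $\eps$-run extending it has error at most $\delta$ at all times $t\ge T$. Extensions of a locked run are locked.

\begin{lem}\label{lem-lock}
If $E(\eps)<\delta$, then every finite $\eps$-run has a $\delta$-locked extension.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{thm}\label{thm-hijack}
Let $E(0)<\delta$, and partition $\mathcal V$ into at least two nonempty groups $S_k$. Every finite $0$-run extends to a $0$-run on some interval $[0,T]$ with the following property. Let $\chi:[T,\infty)\to\R^n$ be any path with $\chi(T)=x^*(T)$ and Lipschitz constant at most $v(1-\max_k|S_k|/N)$. Then there is a further extension in which, for all $t\ge T$:
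\begin{enumerate}
\item the costs are constant, so $x^*(t)=x^*(T)$;
\item the noise is zero within groups and at most $2\delta$ between groups;
\item $|x_i(t)-\chi(t)|_\infty\le\delta$ for every $i$.
\end{enumerate}
If the algorithm is exact, then moreover $e_{ij}(t)\to0$ and $x_i(t)-\chi(t)\to0$.
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
Bounded inputs limit the damage, but do not make cooperation useful. Suppose that $|c_i|_\infty\le G$ is required. After locking, move all inputs to $-G\mathbf 1$. Then apply the same proof with singleton groups and a straight path that stops at $(1-2/N)G\mathbf 1$. An exact algorithm ends with error $2G(1-1/N)$. This is twice the worst error of the rule $x_i=c_i/N$, which ignores the sensors.
\end{remark}

\begin{remark}
In resource allocation with costs $\frac12\|x_i\|^2$, the optimal price is the average of the local demands. Hence the lower bounds also apply to the prices in dual methods such as that of \cite{Shi2022}, if prices are compared only through noisy differences.
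\end{remark}

\subsection{Tracking with One Bit per Coordinate}
Both algorithms of Theorem \ref{thm-main} run the same recursion and differ in how they transmit its bits. Fix a breadth-first spanning tree rooted at agent $1$. Agent $i$ has parent $\pi(i)$, children $\mathcal C_i$, depth $d_i\le D$, and a subtree of $N_i$ agents. For a parameter $\ell\in(0,\beps]$, set
\begin{align}\label{eq-par}
\tau=\frac{64\ell}{U},\quad \sigma=2v\tau=\frac{128v\ell}{U}\le\frac\ell7,\quad \gamma=3L\sqrt n\,\sigma .
\end{align}

Time is divided into frames of length $\tau$, numbered from $k=0$. Agent $i$ keeps a reference point $r_i$, its last direction $\beta_i$, and an estimate $q_i$ of the gradient sum of its subtree. Starting from $r_i[0]=-d_i\sigma\mathbf 1$, $\beta_i[0]=\mathbf 1$ and $q_i[0]=0$, it computes
\begin{subequations}\label{eq-rec}
\begin{align}
w_i[k]&=\nabla f_i(r_i[k],k\tau)+\textstyle\sum_{j\in\mathcal C_i}q_j[k],\label{eq-w}\\
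q_i[k+1]&=q_i[k]+N_i\gamma\sg(w_i[k]-q_i[k]),\\
\beta_i[k+1]&=\begin{cases}-\sg(w_1[k]),&i=1,\\ \beta_{\pi(i)}[k],&i\ne1,\end{cases}\\
r_i[k+1]&=r_i[k]+\sigma\beta_i[k+1].
\end{align}
\end{subequations}
In frame $k$ it sends the \emph{down message} $\beta_i[k]$ to its children. It sends the \emph{up message} $\sg(w_i[k]-q_i[k])$ to its parent, which uses it to maintain a copy of $q_i$.

\begin{lem}\label{lem-track}
If all messages before frame $k$ are received correctly, then $|r_i[k]-r_{\pi(i)}[k]|_\infty=\sigma$ for $i\ne1$. If all messages are received correctly, then for all large $k$, all $i$ and all $t\in[k\tau,(k+2)\tau]$,
\begin{align*}
|r_i[k]-x^*(t)|_\infty\le35(nQ)^{3/2}D\sigma .
\end{align*}
\end{lem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

The messages are carried by motion. Each frame has $16$ equal slots. In each slot of frame $k$, agent $i$ moves at constant velocity to $r_i[k]$ plus an \emph{offset}, and reads its sensors at the end of the slot. Unspecified offsets are zero. The speed limit allows a displacement of $4\ell$ per slot.

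One execution of \eqref{eq-rec} is called a \emph{stage}, and time in \eqref{eq-rec} is counted from its beginning. The first stage is called at time $0$. A stage called at time $t$ begins at time $2t+(R_0+D\beps)/U$. Since $|x_i(t)|_\infty\le R_0+Ut$, each agent can travel to $r_i[0]$ in the meantime.

\subsection{Algorithm for Binary Sensors}\label{sec-binary}
This algorithm has one stage, with $\ell=\beps$. Put $b=\beps/2+\sigma$. The coordinates are handled independently and in parallel, so we describe one of them. A bit $\beta\in\{\pm1\}$ can be sent in two ways.
\begin{itemize}
\item \emph{Safe transfer} (one slot). The receiver has offset $b$. The sender has offset $3b$ if $\beta=1$ and $-b$ if $\beta=-1$.
\item \emph{Cheap transfer at level $\theta$} (two slots). The sender has offset $\beta(b+\theta)$. The receiver has offset $b-\theta$ and then $-(b-\theta)$. It accepts the bit if its two readings agree, and otherwise records an \emph{erasure}.
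\end{itemize}

A parent and its children form a \emph{star}, whose members keep a common level $\theta$, initially $0$. Stars whose parent has even depth use the first eight slots of a frame, and the other stars use the last eight. Stars that are active together are disjoint. A star uses its slots as follows.
\begin{enumerate}
\item The down message and then the up messages are sent by cheap transfers (four slots).
\item By safe transfer, each child sends $1$ if it had an erasure and $-1$ otherwise (one slot).
\item By safe transfer, the parent announces $1$ if it received a $1$ in step 2 or had an erasure, and $-1$ otherwise (one slot).
\item If $1$ was announced, the down and up messages are repeated by safe transfers, and all members replace $\theta$ by $\min\{\theta+\sigma,2b\}$ (two slots).
\end{enumerate}

\subsection{Algorithm for Real-Valued Sensors}\label{sec-real}
The frames above have length proportional to $\beps$. To obtain \eqref{eq-real}, the agents guess the actual noise level, signal at the faster rate that the guess permits, and check the messages later. The stages use $\ell=\beps/K,\,2\beps/K,\dots,\beps$ in turn, for a large integer $K$. Any further stage uses $\ell=\beps$. Within a stage put
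\begin{align*}
b=\ell+\sigma,\qquad a=(\ell+\beps)/2+\sigma .
\end{align*}
An offset is the sum of a \emph{fast part} of size at most $b$ and a \emph{slow part} of size at most $a-b$. The slow part changes by at most $\sigma$ per slot.

\emph{Messages.} To send $\beta\in\{\pm1\}^n$, an agent uses the fast parts $b\beta$ and $-b\beta$ in consecutive slots. The receiver applies $\sg$ to the sender's first apparent position minus its second. Down messages use slots 1 and 2, and up messages use slots 3 and 4.

\emph{Audits.} Both ends of each tree edge record all messages on that edge. These messages are listed in a fixed order, frame by frame, and the $s$th one ($s\ge1$) is audited during frames $sM,\dots,(s+1)M-1$. Here $M$ is large enough for the following motion. Let $\beta'$ and $\beta''$ be the records held by the parent $i$ and the child $j$. They ramp their slow parts to $(a-b)\beta'$ and $-(a-b)\beta''$. In slot 5 of the middle frame they add the fast parts $b\beta'$ and $-b\beta''$, and test, respectively, whether
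\begin{align}\label{eq-test}
-\beta'_\nu(y_{ij})_\nu>\beps,\qquad \beta''_\nu(y_{ji})_\nu>\beps
\end{align}
in every coordinate $\nu$. Then they ramp back to zero. Messages continue during audits.

\emph{Restarts.} A \emph{window} is a fixed number of frames with total duration $P\ge20\beps/U$, and an \emph{epoch} consists of $D$ windows. To \emph{flee} is to move with velocity $U\mathbf 1$. An agent \emph{sees a neighbor flee} if the neighbor's apparent displacement over a window exceeds $UP/2$ in $|\cdot|_\infty$. An agent whose test fails flees throughout the next epoch. An agent that sees a neighbor in $\mathcal G$ flee does so too for the rest of the current epoch. At the end of an epoch, each agent that fled or saw a neighbor flee clears its records and calls the next stage.

\begin{remark}
Both algorithms use synchronized clocks and a known tree, and their constants are not optimized. The binary algorithm never restarts and stores $O(n)$ numbers per tree neighbor. The real-valued algorithm stores a growing record and has no uniform bound on its transient. Its purpose is to show that \eqref{eq-lower} is tight also when $\eps\ll\beps$.
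\end{remark}

\subsection{Shared Sensor Readings}
Suppose now that communication is possible on a set $\mathcal E_0\subseteq\mathcal E$ of $m$ links, and let $\mathcal G_0=(\mathcal V,\mathcal E_0)$. Formally, the sets $\mathcal B_i$ are replaced by one set of joint histories for each component of $\mathcal G_0$.

In the variables $p_i=\nabla f_i(x_i,t)$, the algorithm of \cite{Shi2022} on $\mathcal G_0$ with unit weights reads
\begin{align}\label{eq-zgs}
\dot p_i=-\varphi_i(z_i)+\alpha\!\!\sum_{j:\{i,j\}\in\mathcal E_0}\!\! s_{ij},\qquad \dot z_i=-\varphi_i(z_i).
\end{align}
Here $z_i(0)=p_i(0)$, and $\varphi_i$ is chosen so that $z_i$ vanishes after a finite time. We say that readings are \emph{shared} if, for $i<j$, agent $i$ measures $s_{ij}\in\Sgn(y_{ij})$ and agent $j$ uses $s_{ji}=-s_{ij}$.

\begin{thm}\label{thm-shared}
(a) If $\mathcal G_0$ is disconnected, every algorithm that tolerates noise $\beps$ has $E(0)\ge\beps/2$, whatever is communicated on $\mathcal E_0$.

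(b) Let $\mathcal G_0$ be connected, with algebraic connectivity $\lambda_2$, and let $\alpha>\kappa\sqrt{NQ/\lambda_2}$. With shared readings, \eqref{eq-zgs} tracks $x^*$ in finite time without noise, and for every $\eps\ge0$,
\begin{align*}
E(\eps)\le\frac{2\alpha mn\,\eps}{\alpha\sqrt{\lambda_2/Q}-\kappa\sqrt N}.
\end{align*}
\end{thm}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

\begin{remark}
The noise-free statement in (b) and the gain condition are due to \cite{Shi2022}. Theorem \ref{thm-shared} shows what robustness depends on. A reading may be wrong, provided that both ends of the link use the same wrong reading.
\end{remark}

\section{Examples}\label{sec-ex}
Both examples are computed in closed form.

First, take two agents on a line with $f_1=f_2=x^2/2$ and $x_1(0)=x_2(0)=0$, so that $x^*=0$ and $z_i\equiv0$. Run \eqref{eq-zgs} on their link with two separate sensors, each with a constant bias $\eps>0$. Both sensors read $1$ at all times, and $x_1(t)=x_2(t)=\alpha t$ is a classical solution. The agents agree perfectly and leave the optimum at a speed that does not depend on $\eps$. By Theorem \ref{thm-hijack}, no exact redesign can be immune to small noise. With a shared reading and $\alpha>\kappa$, Theorem \ref{thm-shared} bounds the steady-state error by $\sqrt2\,\alpha\eps/(\alpha-\kappa)$.

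Second, suppose that a swarm must tolerate sensor errors of $10$ mm. If the actual errors are bounded by $0$, $4$ or $10$ mm, no algorithm can guarantee a tracking error below $5$, $7$ or $10$ mm, respectively. For large $U$, the binary algorithm comes arbitrarily close to all three values without being told which case holds. On a path of $163$ agents with $U=10v$, the last lower bound rises to $20$ mm.

\section{Conclusion}\label{sec-con}
The minimax steady-state error of TVDO by noisy relative sensing has been determined, exactly in its leading term and up to constants in its dependence on the network and the speed limit. Agents that only sense one another cannot track exactly if they are to tolerate any noise. Binary sensors attain the optimal leading term, and sharing their readings along a spanning tree restores exactness. We do not know the order of the second term for binary sensors when $\eps\ll\beps$, or its best dependence on $n$ and $Q$. Random noise and time-averaged errors are not covered by these results.

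\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem-lock}}
Suppose that no extension of the given run is $\delta$-locked. Any finite extension can be prolonged by one time unit, by Assumption \ref{ass-sol}. The result is not locked, so it has a finite extension whose error exceeds $\delta$ at or after the end of that unit. Repeating this step gives a nested sequence of finite $\eps$-runs. Their union is an $\eps$-run on $[0,\infty)$ whose error exceeds $\delta$ at arbitrarily late times. This contradicts $E(\eps)<\delta$.

\subsection*{B. Proof of Theorem \ref{thm-hijack}}
Take a $\delta$-locked extension on $[0,T]$. For each group $S_k$, continue the inputs by
\begin{align}\label{eq-world}
c_j^k(t)=c_j(T)+\begin{cases}0,&j\in S_k,\\[2pt] \dfrac{N(\chi(t)-\chi(T))}{N-|S_k|},&j\notin S_k.\end{cases}
\end{align}
These inputs are $v$-Lipschitz and their average is $\chi(t)$. Assumption \ref{ass-sol}(a) gives a corresponding $0$-run $\mathcal R^k$, with positions $x_j^k$. By locking, $|x_j^k(t)-\chi(t)|_\infty\le\delta$ for all $j$, $k$ and $t\ge T$.

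Now give each agent $i\in S_k$ its history from $\mathcal R^k$. All these histories are possible ones, so together they form a run. Its costs are constant after $T$, and its positions are within $\delta$ of $\chi$. For $i\in S_k$ and $j\in S_l$, equation \eqref{eq-y} gives $e_{ij}=x_j^k-x_j^l$. This is zero if $k=l$ and has size at most $2\delta$ otherwise. If $E(0)=0$, then $x_j^k-\chi\to0$ for all $j$ and $k$, which gives the last assertion.

\subsection*{C. Proof of Theorem \ref{thm-main}(a)}
It suffices to consider DAT costs. If $E(0)<\beps/2$, Theorem \ref{thm-hijack} with $\delta=\beps/2$ and an unbounded path gives $E(\beps)=\infty$. This settles $\eps=0$.

Let $\eps>0$ and put
\begin{align*}
R=\lceil D/2\rceil,\quad h=\frac{\eps}{2U},\quad \Delta=(R-1)h,\quad \rho=\frac{v\Delta}{4}.
\end{align*}
Then $\rho$ is at least the second term in \eqref{eq-lower}. Suppose that $E(\eps)<\delta:=(\eps+\beps)/2+\rho$. We show that $E(\beps)=\infty$.

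Take two agents at distance $D$. Every agent is at distance at least $R$ from one of them. Hence for one of them, called $o$, the set $\mathcal A=\{i:d(i,o)\ge R\}$ has at least $N/2$ elements. Let $S_1=\{o\}$ and $S_2=\mathcal V\setminus\{o\}$.

\emph{Step 1: two runs.} Take a $\delta$-locked $\eps$-run on $[0,T_0]$. Extend it to $T=T_0+\Delta$ with constant costs and zero noise. Let
\begin{align*}
\chi(t)=x^*(T)+\frac{v}{2N}(t-T)u_1 .
\end{align*}
For $k=1,2$, use Assumption \ref{ass-sol}(b) to extend further to a run $\mathcal R^k$ with the inputs \eqref{eq-world}, which are now $v/2$-Lipschitz after $T_0$. In $\mathcal R^k$, an agent $i\in S_k$ sees a neighbor $j\notin S_k$ at $\Psi(t,x_j^k)$, where $\Psi(t,x)$ is the point of the cube $x+[-\eps,\eps]^n$ nearest to $\chi(t)$. All other measurements are exact. Thus $\mathcal R^k$ is an $\eps$-run whose minimizer is $\chi(t)$ for $t\ge T$. After $T_0$, only links incident with $o$ carry noise.

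\emph{Step 2: a sharper bound near $o$.} We claim that
\begin{align}\label{eq-near}
|x_j^k(t_1)-\chi(t_1)|_\infty\le\delta-\rho=(\eps+\beps)/2
\end{align}
whenever $d(j,o)\le1$ and $t_1\ge T$. For $R=1$ this is the locking property. Let $R\ge2$ and $t_0=t_1-\Delta\ge T_0$. Fix a coordinate $\nu$ and a sign. We build a run on $[0,t_1]$ that agrees with $\mathcal R^k$ up to $t_0$, and in which $\pm\frac v2(t-t_0)u_\nu$ is afterwards added to the inputs of the agents in $\mathcal A$. These inputs are admissible.

Proceed through the intervals $I_l=(t_0+(l-1)h,\,t_0+lh]$ for $l=1,\dots,R-1$. On $I_l$, the agents with $d(i,o)\le R-l$ \emph{keep} their histories from $\mathcal R^k$. None of them is in $\mathcal A$. The histories of the other agents are extended by Assumption \ref{ass-sol}(b), with exact measurements of all their neighbors.

Between two keeping agents the noise is the same as in $\mathcal R^k$. Suppose that $i$ keeps its history on $I_l$ and its neighbor $i'$ does not. Then $d(i,o)=R-l\ge1$ and $d(i',o)=R-l+1$. The link is not incident with $o$, so $i$ sees $i'$ at $x_{i'}^k(t)$. Agent $i'$ followed $\mathcal R^k$ until the start of $I_l$. By the speed limit, its new position differs from $x_{i'}^k(t)$ by at most $2Uh=\eps$ on $I_l$. Hence the new run is an $\eps$-run extending the locked one.

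At time $t_1$, every agent $j$ with $d(j,o)\le1$ is still at $x_j^k(t_1)$. The minimizer is now $\chi(t_1)\pm\rho'u_\nu$, where $\rho'=|\mathcal A|v\Delta/(2N)\ge\rho$. The error is at most $\delta$ for both signs and every $\nu$, which proves \eqref{eq-near}.

\emph{Step 3: splicing.} Give the agents of $S_k$ their histories from $\mathcal R^k$. The costs of the resulting run are constant after $T$. Up to $T$ its noise is at most $\eps$, and after $T$ its noise within $S_2$ is zero.

Let $i\in S_k$ and $j\in S_l$ be neighbors with $k\ne l$. Then $d(j,o)\le1$, and $e_{ij}=\Psi(t,x_j^k)-x_j^l$ for $t>T$. By \eqref{eq-near} and the definition of $\Psi$,
\begin{align*}
|e_{ij}|_\infty&\le|\Psi(t,x_j^k)-\chi|_\infty+|\chi-x_j^l|_\infty\\
&\le\frac{\beps-\eps}2+\frac{\beps+\eps}2=\beps .
\end{align*}
So this is an $\beps$-run. Its minimizer is constant after $T$, while its agents stay within $\delta$ of the unbounded path $\chi$. Therefore $E(\beps)=\infty$.

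\subsection*{D. Proof of Lemma \ref{lem-track}}
We have $r_{\pi(i)}[k]-r_i[k]=\sigma\beta_{\pi(i)}[k]$ for $k=0$, and \eqref{eq-rec} preserves this identity. This proves the first assertion and gives $|r_i[k]-r_1[k]|_\infty\le D\sigma$.

\emph{Step 1: the gradient estimate.} Since $\kappa\tau=\mu\sigma/2$, the gradient in \eqref{eq-w} changes by at most $L\sqrt n\sigma+\kappa\tau\le\gamma/2$ per frame. Since $\sum_{j\in\mathcal C_i}N_j=N_i-1$, each coordinate of $w_i$ changes by at most $(N_i-\frac12)\gamma$. Thus every coordinate $\omega$ of $w_i-q_i$ satisfies
\begin{align*}
|\omega[k+1]|\le\big||\omega[k]|-N_i\gamma\big|+(N_i-\tfrac12)\gamma .
\end{align*}
If $|\omega[k]|\ge N_i\gamma$, then $|\omega|$ decreases by at least $\gamma/2$. Otherwise $|\omega[k+1]|\le2N_i\gamma$. Hence $|w_i-q_i|_\infty\le2N_i\gamma$ for all large $k$.

Summing \eqref{eq-w} over $i$ gives
\begin{align*}
w_1=\sum_i\nabla f_i(r_i,k\tau)-\sum_{i\ne1}(w_i-q_i).
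\end{align*}
Also $\sum_{i\ne1}N_i=\sum_id_i\le ND$. Let $F=\frac1N\sum_if_i$ and $g_k=\nabla F(r_1[k],k\tau)$. For large $k$ we obtain
\begin{align}\label{eq-grad}
|w_1[k]/N-g_k|_\infty\le2D\gamma+L\sqrt nD\sigma=7L\sqrt nD\sigma .
\end{align}

\emph{Step 2: descent at the root.} Put $\Lambda=Qn^{3/2}D\sigma$ and
\begin{align*}
A_k&=\|r_1[k]-x^*(k\tau)\|,\\
\Phi_k&=F(r_1[k],k\tau)-F(x^*(k\tau),k\tau).
\end{align*}
Then $\frac\mu2A_k^2\le\Phi_k\le\frac L2A_k^2$, and
\begin{align}\label{eq-A}
A_{k+1}\le A_k+(\sqrt n+\tfrac12)\sigma\le A_k+\tfrac32\Lambda .
\end{align}
A coordinate of $g_k$ whose sign differs from that of $w_1[k]$ is at most the right side of \eqref{eq-grad} in size. Therefore
\begin{align*}
g_k^T\sg(w_1[k])\ge\|g_k\|_1-14\mu\Lambda\ge\mu A_k-14\mu\Lambda .
\end{align*}
Using \eqref{eq-var}, the minimality of $x^*(k\tau)$, smoothness and \eqref{eq-A}, we get for large $k$
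\begin{align*}
\Phi_{k+1}&\le F(r_1[k+1],k\tau)-F(x^*(k\tau),k\tau)+\kappa\tau A_{k+1}\\
&\le\Phi_k-\mu\sigma(A_k-14\Lambda)+\tfrac12Ln\sigma^2+\tfrac12\mu\sigma A_{k+1}\\
&\le\Phi_k+\tfrac12\mu\sigma\,(30.5\Lambda-A_k).
\end{align*}
If $A_k\ge31\Lambda$, then $\Phi$ decreases by at least $\mu\sigma\Lambda/4$. Otherwise $A_{k+1}\le33\Lambda$, so $\Phi_{k+1}\le\frac L2(33\Lambda)^2$. It follows that $\Phi_k\le\frac L2(33\Lambda)^2$, and hence $A_k\le33(nQ)^{3/2}D\sigma$, for all large $k$. Adding $D\sigma$ for $r_i-r_1$ and $2v\tau=\sigma$ for the motion of $x^*$ proves the lemma.

\subsection*{E. Proof of Theorem \ref{thm-main}(b)}
Use the algorithm of Section \ref{sec-binary}. It is a sampled-data algorithm, so Assumption \ref{ass-sol} holds. Whatever the readings are, all offsets have size at most $3b$. The displacement in a slot is therefore at most $6b+\sigma=3\beps+7\sigma\le4\beps$, and the algorithm has speed $U$.

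Consider an $\eps$-run with $\eps\le\beps$. We show by induction on frames that all messages are received correctly and that the members of each star hold the same level. By the induction hypothesis and Lemma \ref{lem-track}, the references of tree neighbors differ by $\sigma$. A sensor thus returns the sign of the offset difference whenever that difference exceeds $\eps+\sigma$ in size.

In a safe transfer the difference is $2b\beta$, and $2b>\eps+\sigma$, so the bit is correct. In a cheap transfer the two differences are $2b\beta$ and $2\theta\beta$, in some order. One reading is always correct, so an accepted bit is correct. Every erasure is reported, announced and repaired by safe transfers, and all members of the star raise their level together. This completes the induction.

An erasure requires $2\theta\le\eps+\sigma$. Hence $\theta\le\eps/2+3\sigma/2<2b$ at all times, and each level is raised only finitely often. After the last raise, all safe transfers carry $-1$, and all offsets have size at most
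\begin{align*}
b+\eps/2+3\sigma/2=(\eps+\beps)/2+5\sigma/2 .
\end{align*}
During frame $k$, the position $x_i(t)$ is a convex combination of two slot targets, each based at $r_i[k]$ or $r_i[k-1]$. By Lemma \ref{lem-track}, the error is eventually at most $(\eps+\beps)/2+37.5(nQ)^{3/2}D\sigma$. Substituting $\sigma=128v\beps/U$ gives \eqref{eq-binary}.

\subsection*{F. Proof of Theorem \ref{thm-main}(c)}
Use the sampled-data algorithm of Section \ref{sec-real}. Within a stage, an agent that is not fleeing moves by at most $2b+2\sigma\le4\ell$ per slot. So the algorithm has speed $U$. Fix an $\eps$-run with $\eps\le\beps$.

\emph{Step 1: restarts are reliable.} Over a window, a fleeing agent has apparent displacement at least $UP-2\beps>UP/2$. Any other agent has apparent displacement at most
\begin{align*}
2vP+2a+2\beps\le2vP+5\beps<UP/2 .
\end{align*}
Thus an agent is seen to flee exactly when it flees. If no test fails, nobody flees. After the first failed test of a stage, the news advances by one hop per window in the next epoch, and reaches every agent by its end. Hence a stage ends if and only if one of its tests fails, and all agents change stage together.

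\emph{Step 2: a stage with $\ell\ge\eps$ never ends.} Suppose that no test of this stage has failed so far. The difference of apparent positions used to decode $\beta$ is within $2\eps+\sigma<2b$ of $2b\beta$, so all messages so far are correct. At the next test the two records therefore equal the same $\beta$, and the references differ by $\sigma$. Both left sides in \eqref{eq-test} are then at least $2a-\sigma-\eps\ge\beps+\sigma$, so this test passes too.

It follows that there is a last stage, and its parameter satisfies $\ell\le\eps+\beps/K$.

\emph{Step 3: all messages of the last stage are correct.} This needs proof because $\ell$ may be smaller than $\eps$. Every message of the stage is eventually audited, and both tests pass. Since the noise is at most $\beps$, the tests \eqref{eq-test} imply
\begin{align*}
\beta'_\nu(x_i-x_j)_\nu>0\quad\text{and}\quad\beta''_\nu(x_i-x_j)_\nu>0
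\end{align*}
at the same instant, for every $\nu$. Hence $\beta'=\beta''$, whatever the references of the two agents are.

Lemma \ref{lem-track} now applies to the last stage, whose offsets have size at most $a$. As in Appendix E, the error is eventually at most
\begin{align*}
a+35(nQ)^{3/2}D\sigma\le\frac{\ell+\beps}2+CD\frac{v\ell}{U}.
\end{align*}
Choosing $K\ge\beps(\frac12+CDv/U)/\eta$ gives \eqref{eq-real}.

\subsection*{G. Proof of Theorem \ref{thm-shared}}
(a) Take the components of $\mathcal G_0$ as the groups in Theorem \ref{thm-hijack}. Its proof copies the joint history of each group from a single run, so it remains valid. If $E(0)<\beps/2$, an unbounded path $\chi$ gives $E(\beps)=\infty$.

(b) Since $s_{ij}=-s_{ji}$, we have $\sum_ip_i=\sum_iz_i$. After a finite time, $z_i=0$, $\sum_ip_i=0$ and $\dot p_i=\alpha\sum_js_{ij}$. From then on, define
\begin{align*}
W&=\sum_i\big[p_i^Tx_i-f_i(x_i,t)+f_i(x^*,t)\big],\\
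J&=\sum_{\{i,j\}\in\mathcal E_0}\|x_i-x_j\|_1 .
\end{align*}
Because $\sum_ip_i=0$, the number $W$ is the minimum over $x$ of $\sum_i[f_i(x,t)-f_i(x_i,t)-p_i^T(x-x_i)]$, attained at $x^*$. With $\bar x$ the average position, strong convexity and smoothness give
\begin{align}\label{eq-W}
\frac\mu2\sum_i\|x_i-x^*\|^2\le W\le\frac L2\sum_i\|x_i-\bar x\|^2\le\frac{LJ^2}{2\lambda_2}.
\end{align}

The point $x_i(t)$ maximizes $p_i(t)^Tx-f_i(x,t)$. We may therefore bound $W(t)$ from below by inserting $x_i(t')$ for $x_i(t)$, and $W(t')$ from above by inserting $x^*(t)$ for $x^*(t')$. By \eqref{eq-var},
\begin{multline*}
W(t')-W(t)\le\sum_i(p_i(t')-p_i(t))^Tx_i(t')\\
+\kappa|t'-t|\sum_i\|x_i(t')-x^*(t)\| .
\end{multline*}
This holds for both orders of $t$ and $t'$, so $W$ is locally Lipschitz. Almost everywhere,
\begin{align*}
\dot W\le-\alpha\sum_{\{i,j\}\in\mathcal E_0}s_{ij}^T(x_j-x_i)+\kappa\sum_i\|x_i-x^*\| .
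\end{align*}
A reading can be wrong only in a coordinate where the true difference has size at most $\eps$. The sum over links is thus at least $J-2mn\eps$. Using \eqref{eq-W}, we obtain
\begin{align*}
\dot W\le-\varrho\sqrt{2W/\mu}+2\alpha mn\eps,
\end{align*}
where $\varrho=\alpha\sqrt{\lambda_2/Q}-\kappa\sqrt N>0$. For $\eps=0$, $W$ vanishes after a finite time. In general, $\limsup_{t\to\infty}\sqrt{2W/\mu}\le2\alpha mn\eps/\varrho$, and \eqref{eq-W} gives the stated bound.

\end{document}
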